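# The Approximation Threshold of Multicommodity Flows Over Time on Simple Paths without Intermediate Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groß and Skutella (ESA 2012) gave a bicriteria FPTAS for maximum multicommodity flows over time without intermediate storage, in which flow may run in cycles instead of waiting. They left open the case where flow must follow simple paths. We determine its approximability in directed networks, assuming P ≠ NP. Let $\Lambda$ be the piecewise linear interpolation of $\log_2$ at the powers of two. If the time horizon may grow by a fixed factor $1+\varepsilon\in(1,2)$, the threshold for approximating the flow value is exactly $\Lambda(1+1/\varepsilon)$. If the horizon must be respected, we achieve the ratio $(1+o(1))\log_2(km)$ for $k$ commodities and $m$ arcs, and the leading constant is optimal. For an exact horizon and fixed $k$, the threshold is $k$. The same three quantities are the worst-case losses in flow value caused by forbidding storage.

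## 1 Introduction

A flow over time describes traffic that needs time to cross each arc of a network and has to arrive within a time horizon $T$. When several commodities share the network, a good solution may ask some flow to stop at a node and give way. If stopping is impossible, the flow can kill time on a cycle instead. A driver on a road network will accept neither instruction. We call a flow over time *direct* if it uses only simple paths and never waits at an intermediate node. This paper determines how much value direct flows lose in the worst case, and how well a best direct flow can be approximated.

**Results from the literature.** For one commodity nothing is lost: Ford and Fulkerson [4] compute a direct flow that is maximum even among flows with storage. For several commodities, Hall, Hippler and Skutella [9] prove NP-hardness, and strong NP-hardness for direct flows.

Fleischer and Skutella [3] give an FPTAS for the quickest multicommodity flow problem with storage, using condensed time-expanded networks. They also show that averaging a flow over time and repeating the resulting static flow gives a direct flow with twice the horizon. This leads to a $(2+\eta)$-approximation of the quickest direct flow for every $\eta>0$. If the repetition is stopped at time $(1+\varepsilon)T$, their argument guarantees about an $\varepsilon$-fraction of the flow value.

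Groß and Skutella [6] forbid storage but allow non-simple routes. Their FPTAS loses a factor $1+\varepsilon$ in both value and horizon. They pose the case of simple paths as an open problem, and they point out how little is known about approximating the value for a fixed horizon. In [7] they show on a cycle network that forbidding storage can increase the optimal horizon by a factor arbitrarily close to 2.

For indivisible packets with release times and deadlines on a line, Adler, Rosenberg, Sitaraman and Unger [1] prove that buffers can raise the throughput by a logarithmic factor and no more. This is the closest precedent for the logarithms below.

**Contribution of this paper.** For $y\ge 1$ define
$$\Lambda(y):=j-1+y/2^j\qquad\text{if }2^j\le y\le 2^{j+1},\ j\in\mathbb N_0 .$$
We prove the following ratios for the value of a maximum direct flow in a directed network with $m$ arcs and $k$ commodities. Here $\eta>0$ is arbitrary.

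| Horizon of the solution | Polynomial time | NP-hard |
|---|---|---|
| $(1+\varepsilon)T$, fixed $0<\varepsilon<1$ | $(1+\eta)\Lambda(1+1/\varepsilon)$ | any constant below $\Lambda(1+1/\varepsilon)$ |
| $T$ | $\log_2(km)+O(\log\log(km))$ | $(1-\eta)\log_2(km)$ |
| $T$, fixed $k\ge2$ | $k$ | any constant below $k$ |

For example, the threshold is 2 for horizon $4T/3$ and 3 for horizon $8T/7$, where averaging gives 3 and 7. The upper bound $k$ is immediate from [4], and only its optimality is new.

All our algorithms compete with the best flow *with* storage, and the same three ratios are the worst-case prices of forbidding storage. The first row extends to supplies, demands and non-negative costs. Letting $\varepsilon\to1$ shows that the factor 2 in [3] cannot be improved for direct flows unless P = NP.

Section 2 contains the main tool, a rule for removing all waiting from a flow. Smoothing the inflow of paths is also used in [3, 6], with a uniform kernel. Our rule uses a profile with two rates that depends on the slack of the path, and it is optimal in the worst case. Section 3 combines it with linear programming. For the exact horizon, this requires a separate time scale for each commodity and bottleneck arc.

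Section 4 proves the matching lower bounds. We superimpose many scales on the cycle network of [7], and then show that simple paths can imitate storage if an instance of the two disjoint paths problem [5] is solvable. That problem has served as a gadget in other inapproximability proofs, for example [2, 8]. Section 5 treats demands and costs.

## 2 Turning Timetables into Direct Flows

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs, rational capacities $u_a>0$ and transit times $\tau_a\in\mathbb N_0$. We are given a horizon $T\in\mathbb N$ and $k$ commodities with sources $s_i$ and sinks $t_i\neq s_i$.

As in [6], a *sequence* of consecutive arcs may repeat nodes, while a *path* may not. Each source-sink path is labelled with its commodity. We write $\tau_P$ for the transit time of a path $P$ and $P[\to a]$ for its part before the arc $a$. The *slack* of $P$ is $\sigma_P:=T-\tau_P$. Constraints on flow rates are understood almost everywhere.

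**Definition 1.** A *direct flow* with horizon $T'$ assigns to every source-sink path $P$ an integrable rate $f_P\ge0$ that vanishes outside $[0,T'-\tau_P)$, such that
$$\sum_{P\ni a}f_P(\theta-\tau_{P[\to a]})\le u_a\qquad\text{for all }a\in A\text{ and all }\theta .$$
Its value is $\sum_P\int f_P$. The supremum of these values is denoted by $\mathrm{DIR}(T')$.

The input to our rule records when the flow on each path uses each arc. The times for different arcs need not be consistent with each other.

**Definition 2.** A *timetable* is a finite family of source-sink paths $P$, possibly with repetitions. Each has an amount $x_P>0$, a tolerance $\gamma_P\ge0$, and functions $g_{P,a}\ge 0$ for $a\in P$, such that

1. $\int g_{P,a}=x_P$;
2. $g_{P,a}$ vanishes outside $[0,T]$ and outside $\tau_{P[\to a]}+[-\gamma_P,\sigma_P+\gamma_P]$;
3. $g_a:=\sum_{P\ni a}g_{P,a}\le u_a$ for every arc $a$.

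Its value is $\sum_Px_P$.

We use two kernels. For $h>0$ let
$$\kappa_h(z):=\frac1{2^{j+1}h}\qquad\text{if }(2^j-1)h\le|z|<(2^{j+1}-1)h,\ j\in\mathbb N_0 .$$
For $z\ne0$ let $\kappa_0(z):=2^{-j-1}$ if $2^j\le|z|<2^{j+1}$, $j\in\mathbb Z$. In both cases, the set belonging to each index $j$ contributes exactly 1 to the integral. The following facts are read off from the definitions.

**Observation 1.** The function $\Lambda$ is continuous and concave, with $\Lambda(1)=0$ and $\Lambda(2y)=\Lambda(y)+1$. Both kernels are non-increasing in $|z|$. For $z>0$,
$$\int_{-z}^{z}\kappa_h=\Lambda(1+z/h)\qquad\text{and}\qquad 2\int_z^{2z}\kappa_0=1 .$$

**Lemma 1.** *Consider a timetable whose tolerances all equal $\gamma$. Let $h>0$ and $C:=\Lambda(1+T/(2h))$. Then there is a direct flow with horizon $T+2\gamma+2h$ that sends $x_P/C$ units along each path $P$ of the timetable.*

*Proof.* For a path $P$ put $\sigma:=\sigma_P+2\gamma$, which is positive by Definition 2. Define
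$$\varphi_P(r):=\kappa_h(\max\{r,\sigma-r\})\qquad\text{for }-h\le r<\sigma+h,$$
and $\varphi_P(r):=0$ otherwise. By Observation 1,
$$\int\varphi_P=2\int_{\sigma/2}^{\sigma+h}\kappa_h=\Lambda\Big(2+\frac\sigma h\Big)-\Lambda\Big(1+\frac{\sigma}{2h}\Big)=1 .$$
Set $f_P(\theta):=x_P\,\varphi_P(\theta-h)/C$. This sends $x_P/C$ units and vanishes outside $[0,T+2\gamma+2h-\tau_P)$.

To check the capacities, fix an arc $a$ and a time $\theta$. For $P\ni a$ let $r:=\theta-\tau_{P[\to a]}-h$. If $g_{P,a}(\xi)>0$, then $w:=\xi-\tau_{P[\to a]}+\gamma$ lies in $[0,\sigma]$. Therefore
$$|\theta-h-\gamma-\xi|=|r-w|\le\max\{r,\sigma-r\}.$$
Monotonicity of the kernel gives
$$x_P\,\varphi_P(r)\le\int g_{P,a}(\xi)\,\kappa_h(\theta-h-\gamma-\xi)\,d\xi .$$
The kernel on the right does not depend on $P$. Summing over the paths yields
$$C\sum_{P\ni a}f_P(\theta-\tau_{P[\to a]})\le u_a\int_0^T\kappa_h(\theta-h-\gamma-\xi)\,d\xi\le u_a\int_{-T/2}^{T/2}\kappa_h=C\,u_a.\qquad\square$$

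If no extra time is available, a lower bound on the slacks takes the place of $h$.

**Lemma 2.** *Let $X>0$, $R\ge1$ and $\mu\ge0$. Consider a timetable of value at most $X$ in which $\gamma_P\le\mu\sigma_P$ and $\sigma_Pu_a\ge X/R$ for all paths $P$ and arcs $a\in P$. Let $C:=(1+2\mu)(2+\lceil\log_2R\rceil)$. Then there is a direct flow with horizon $T$ that sends $x_P/C$ units along each path $P$.*

*Proof.* Let $\varphi_P(r):=\kappa_0(\max\{r,\sigma_P-r\})$ on $[0,\sigma_P)$, and $\varphi_P(r):=0$ elsewhere. Its integral is 1 by Observation 1. Set $f_P:=x_P\varphi_P/C$.

Fix $a$ and $\theta$, and put $z_0:=X/(2Ru_a)$. For $P\ni a$ let $r:=\theta-\tau_{P[\to a]}$ and $z:=\max\{r,\sigma_P-r\}$. Then $z\ge\sigma_P/2\ge z_0$. Moreover, $g_{P,a}(\xi)>0$ implies $|\theta-\xi|\le z+\gamma_P\le(1+2\mu)z$. Hence $\varphi_P(r)\le K(\theta-\xi)$, where
$$K(y):=\kappa_0\big(\max\{z_0,\ |y|/(1+2\mu)\}\big).$$
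As before, $C$ times the rate entering $a$ at time $\theta$ is at most $\int g_a(\xi)K(\theta-\xi)\,d\xi$.

We know that $g_a\le u_a$ and $\int g_a\le X=2Rz_0u_a$. Since $K$ is non-increasing in $|y|$, the integral is largest when $g_a=u_a$ on the interval of radius $Rz_0$ around $\theta$. It is therefore at most
$$u_a\int_{-Rz_0}^{Rz_0}K\le u_a(1+2\mu)\Big(2z_0\kappa_0(z_0)+2\int_{z_0}^{Rz_0}\kappa_0\Big)\le C\,u_a .$$
The last step uses $z_0\kappa_0(z_0)<1$ and Observation 1. $\square$

In both lemmas, $\varphi_P$ is constant on its support, except that it may be doubled on a central interval. For rational data it is computed in polynomial time, without looking at the functions $g_{P,a}$.

## 3 The Maximum Multicommodity Flow over Time Problem on Simple Paths

We now compute timetables whose value is close to that of a best flow with storage.

### 3.1 Preliminaries

A *flow with storage* and horizon $T$ specifies a rate $f_{a,i}\ge0$ for every arc $a$ and commodity $i$. The rate vanishes outside $[0,T-\tau_a)$, and $\sum_if_{a,i}\le u_a$. At every node $v\ne s_i$ and at every time, the amount of commodity $i$ that has left $v$ is at most the amount that has arrived. At time $T$ equality holds unless $v=t_i$. The value is the total amount remaining at the sinks.

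Let $\mathrm{OPT}(T)$ be the maximum value. Clearly $\mathrm{DIR}(T)\le\mathrm{OPT}(T)$, and the optimum in the model of [6] lies between the two.

A *trip* consists of a source-sink path $(a_1,\dots,a_p)$, an amount $x>0$, and integers $\theta_1,\dots,\theta_p$ with
$$0\le\theta_1,\qquad\theta_j+\tau_{a_j}\le\theta_{j+1}\quad(j<p),\qquad\theta_p+\tau_{a_p}\le T-1 .$$
It enters $a_j$ at rate $x$ during $[\theta_j,\theta_j+1)$. Its *particles* are indexed by $\xi\in[0,1)$ and enter $a_j$ at time $\theta_j+\xi$.

**Lemma 3** (see [3, 4]). *Every flow with storage can be replaced by a feasible superposition of finitely many trips with the same horizon. Each commodity keeps its value, and its total flow through any arc does not increase.*

This standard fact follows by averaging over unit intervals, decomposing the resulting static flow in the time-expanded network with holdover arcs, and replacing cycles by waiting.

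### 3.2 An LP for Timetables

We modify the condensed time-expanded networks of [3] in two ways. Each node has its own clock, and every particle must make one pause of prescribed length.

**Definition 3.** Fix a commodity with terminals $s,t$ and a subgraph $G'$ containing them. Let $\pi$ be a function on its nodes with $\pi(s)=0$, $\pi(t)<T$, and $\tau^\pi_a:=\tau_a+\pi(v)-\pi(w)\ge0$ for all arcs $a=(v,w)$ of $G'$. Let $\Delta>0$, let $\delta\ge0$ be a multiple of $\Delta$, and let $L$ be the largest integer with $L\Delta<T-\pi(t)$.

The *layered network* $N(G',\pi,\Delta,\delta)$ has the nodes $(v,\ell,e)$ for $v$ in $G'$, $\ell\in\{0,\dots,L\}$ and $e\in\{0,1\}$. Its source is $(s,0,0)$ and its sink is $(t,L,1)$. It contains the following arcs whenever both ends exist:

- *copies* $(v,\ell,e)\to(w,\ell+\lfloor\tau^\pi_a/\Delta\rfloor,e)$ of each arc $a=(v,w)$ of $G'$;
- *holdover arcs* $(v,\ell,e)\to(v,\ell+1,e)$;
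- *pause arcs* $(v,\ell,0)\to(v,\ell+\delta/\Delta,1)$.

The *window* of a copy leaving $(v,\ell,e)$ is $\pi(v)+[\ell\Delta,(\ell+1)\Delta)$.

A particle of this commodity *fits* the network if it follows an $s$-$t$-sequence in $G'$, arrives before $T$, and waits for at least $\delta$ before entering one of its arcs. Time spent at the source from time 0 on counts as waiting.

**Lemma 4.** *(a) A particle that fits the network induces a source-sink sequence in it. This sequence uses one copy for each arc traversal of the particle, and the entry time lies in the window of that copy.*

*(b) From a source-sink path $Q$ of the network one can compute an $s$-$t$-path $P$ in $G'$ with $\sigma_P\ge\delta-n\Delta$. Every $a\in P$ has a copy on $Q$ whose window lies in $\tau_{P[\to a]}+[-n\Delta,\sigma_P+n\Delta]$.*

*Proof.* (a) When the particle is at $v$ at time $\theta$, assign it to the layer $\lfloor(\theta-\pi(v))/\Delta\rfloor$. This number starts at 0, never decreases, and ends at a value of at most $L$. It grows by at least $\lfloor\tau_a^\pi/\Delta\rfloor$ across an arc $a$, and by at least $\delta/\Delta$ during the pause. Holdover arcs fill the gaps.

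(b) Project $Q$ to an $s$-$t$-sequence in $G'$ and delete cycles until a path $P$ remains. Each remaining arc keeps its copy on $Q$. Suppose that the copy of $a=(v,w)$ starts in layer $\ell$. Layers never decrease along $Q$, and rounding loses less than $\Delta$ on each of the at most $n-1$ arcs of $P$. Considering the part of $P$ before $a$, the rest of $P$, and all of $P$ together with the pause, we obtain
$$\begin{aligned}
\ell\Delta&\ge\tau_{P[\to a]}-\pi(v)-(n-1)\Delta,\\
(L-\ell)\Delta&\ge\tau_P-\tau_{P[\to a]}+\pi(v)-\pi(t)-(n-1)\Delta,\\
L\Delta&\ge\delta+\tau_P-\pi(t)-(n-1)\Delta .
\end{aligned}$$
Together with $L\Delta<T-\pi(t)$, these inequalities bound the two ends of the window and the slack as claimed. $\square$

Now consider a collection of layered networks $N_c$ with parameters $G_c,\pi_c,\Delta_c,\delta_c$. The endpoints of all their windows cut $[0,T]$ into *elementary intervals*. The *timetable LP* has a static source-sink flow in each $N_c$, and it maximizes the sum of their values. Write $y_{\tilde a}$ for the flow on a copy $\tilde a$. For every elementary interval $E$ in the window of $\tilde a$ there is a variable $z_{\tilde a,E}\ge0$. The constraints coupling the flows are
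$$\sum_Ez_{\tilde a,E}=y_{\tilde a}\quad\text{for all copies }\tilde a,\qquad\quad\sum_{\tilde a\text{ copy of }a}z_{\tilde a,E}\le u_a|E|\quad\text{for all }a\in A\text{ and all }E .$$

**Lemma 5.** *(a) If every particle of a flow with storage fits some $N_c$, then the LP has a solution of the same value.*

*(b) From an LP solution one can compute a timetable of the same value, in time polynomial in the size of the LP and the solution. Each path $P$ arising from $N_c$ lies in $G_c$ and has $\gamma_P=n\Delta_c$ and $\sigma_P\ge\delta_c-n\Delta_c$.*

*Proof.* (a) Route each particle through one network that it fits, using Lemma 4(a). Let $z_{\tilde a,E}$ be the amount of flow that uses $\tilde a$ and actually enters the underlying arc during $E$. The constraints hold because the flow respects the capacities.

(b) Decompose the static flows into paths and cycles, discard the cycles, and apply Lemma 4(b) to each path. If $a\in P$ has the copy $\tilde a$, let $g_{P,a}$ equal $x_Pz_{\tilde a,E}/(y_{\tilde a}|E|)$ on each elementary interval $E$ in its window, and 0 elsewhere. Conditions 1 and 2 of Definition 2 follow. The paths using $\tilde a$ have total amount at most $y_{\tilde a}$, which gives condition 3. $\square$

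### 3.3 An Extended Time Horizon

When extra time is available, one time scale suffices and no pause is needed.

**Theorem 1.** *For every instance and every $0<\varepsilon\le1$,*
$$\mathrm{DIR}((1+\varepsilon)T)\ge\frac{\mathrm{OPT}(T)}{\Lambda(1+1/\varepsilon)} .$$
*For rational $\varepsilon,\eta\in(0,1]$, a direct flow with horizon $(1+\varepsilon)T$ and value at least $\mathrm{OPT}(T)/\big((1+\eta)\Lambda(1+1/\varepsilon)\big)$ can be computed in time polynomial in the input size, $1/\varepsilon$ and $1/\eta$.*

*Proof.* The trips of an optimal flow with storage form a timetable with tolerance 0. Lemma 1 with $h=\varepsilon T/2$ proves the first claim.

For the algorithm, put $h:=\varepsilon T/(2+2\eta)$ and $\Delta:=\eta h/n$. Use the network $N(G,0,\Delta,0)$ for each commodity. It has $O(n/(\varepsilon\eta))$ layers, and all particles of the commodity fit it. By Lemma 5, solving the LP gives a timetable of value at least $\mathrm{OPT}(T)$ with tolerance $\gamma=\eta h$.

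Lemma 1 turns it into a direct flow with horizon $T+2\gamma+2h=(1+\varepsilon)T$. The loss is
$$\Lambda\big(1+(1+\eta)/\varepsilon\big)\le(1+\eta)\,\Lambda(1+1/\varepsilon),$$
because $y\mapsto\Lambda(1+y)$ is concave and vanishes at 0. $\square$

### 3.4 The Exact Time Horizon

Paths with very little slack can carry much of the optimum if their capacities are large. We therefore choose the time scale according to the capacity.

For a commodity $i$ and an arc $b$, consider the arcs of capacity at least $u_b$. For $c=(i,b)$, let $G_c$ be the part of this subgraph that is reachable from $s_i$. Let $\pi_c(v)$ be the shortest transit time from $s_i$ to $v$ in $G_c$. We call $c$ a *class* if $G_c$ contains $t_i$ and $S_c:=T-\pi_c(t_i)>0$. If there is no class, then $\mathrm{OPT}(T)=0$. Otherwise let
$$W:=\max_{c=(i,b)}u_bS_c ,$$
where the maximum is over all classes.

Fix an optimal flow with storage that consists of trips. Assign each trip of commodity $i$ to the class $(i,b)$, where $b$ is an arc of minimum capacity on its path.

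**Lemma 6.** $W\le\mathrm{OPT}(T)\le kmW$.

*Proof.* Sending flow at rate $u_b$ along a shortest path of $G_c$ delivers $u_bS_c$ units. Conversely, let $v$ be the tail of $b$. A particle of class $c$ needs time at least $\pi_c(v)$ to reach $v$, and at least $\pi_c(t_i)-\pi_c(v)$ from there to the sink. So it enters $b$ during $\pi_c(v)+[0,S_c)$. Each class thus carries at most $u_bS_c\le W$ units. $\square$

Let $1/\eta\ge4$ be an integer and let $X\ge W$. For each class $c=(i,b)$ we use
$$N_c:=N(G_c,\pi_c,\Delta_c,\delta_c),\qquad\delta_c:=\frac{\eta X}{km\,u_b},\qquad\Delta_c:=\frac{\eta\,\delta_c}{n}.$$
Since $S_c\le X/u_b$, this network has at most $kmn/\eta^2$ layers. The next lemma shows that the compulsory pauses cost little.

**Lemma 7.** *There is a flow with storage, with horizon $T$ and value at least $\mathrm{OPT}(T)-\eta X$, in which every particle fits some $N_c$.*

*Proof.* Fix a class $c=(i,b)$ carrying $X_c$ units, and let $q:=\delta_cu_b=\eta X/(km)$. If $X_c\le q$, discard the class.

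Otherwise, let $F(\theta)$ be the amount of this class that has entered $b$ by time $\theta$. For $0<z<X_c$, let $\theta(z)$ be the first time at which $F$ equals $z$. As $F$ grows at rate at most $u_b$,
$$\theta(z+q)\ge\theta(z)+\delta_c\qquad\text{for }0<z<X_c-q .$$

Cut each particle's journey at the tail of $b$ into a first and a second part. For $0<z<X_c-q$, join the first part of the flow entering $b$ at time $\theta(z)$ to the second part of the flow entering $b$ at time $\theta(z+q)$. If several trips enter $b$ simultaneously, divide the flow among them in proportion to their rates.

Each part is used at most once and keeps its original times. Hence capacities and the horizon are respected. Every new particle follows a sequence in $G_c$ and waits at least $\delta_c$ before entering $b$, so it fits $N_c$. Each of the at most $km$ classes loses at most $q$ units. $\square$

**Theorem 2.** *In polynomial time one can compute a direct flow with horizon $T$ and value at least $\mathrm{OPT}(T)/\rho$, where*
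$$\rho=\min\big\{k,\ \log_2(km)+O(\log\log(km))\big\}.$$

*Proof.* For the ratio $k$, run the algorithm of Ford and Fulkerson [4] for each commodity alone and keep the best result.

For the other ratio, let $1/\eta:=4+\lceil\log_2(km)\rceil$. Try all values $X=2^jW$ with $0\le j\le\lceil\log_2(km)\rceil$. For each of them, solve the timetable LP with the additional constraint that its value is at most $X$. The LP has polynomial size. By Lemma 5(b), a path $P$ arising from class $c=(i,b)$ satisfies
$$\sigma_P\ge(1-\eta)\delta_c\ge\delta_c/2,\qquad\gamma_P=\eta\delta_c\le2\eta\sigma_P .$$
Every $a\in P$ has $u_a\ge u_b$, so $\sigma_Pu_a\ge\eta X/(2km)$. Lemma 2 thus applies with $\mu=2\eta$ and $R=2km/\eta$. We return the best direct flow found.

By Lemma 6, one of the tried values satisfies $\mathrm{OPT}(T)\le X<2\,\mathrm{OPT}(T)$. For this value, Lemmas 7 and 5(a) show that the LP optimum is at least $(1-2\eta)\mathrm{OPT}(T)$. The overall ratio is at most
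$$\frac{1+4\eta}{1-2\eta}\Big(2+\Big\lceil\log_2\frac{2km}\eta\Big\rceil\Big)=\log_2(km)+O(\log\log(km)).\qquad\square$$

## 4 Matching Lower Bounds

We first show that forbidding storage can cost as much as Theorems 1 and 2 allow. We then turn these gaps into hardness results.

### 4.1 The Price of Storage

**Definition 4.** A *roundabout* with parameters $M,D\in\mathbb N$ contains a directed cycle on $\mathbb Z_M$ whose arcs $(v,v+1)$ have transit time 1. Each commodity $i$ has its own source and sink outside the cycle, a set of *entries* and a set of *exits* in $\mathbb Z_M$, and an integer *length* $d_i\in[1,D]$. Getting from any of its entries to any of its exits must take at least $d_i$ cycle arcs.

Arcs of transit time $D-d_i$ lead from $s_i$ to each entry and from each exit to $t_i$. All capacities are 1.

The next proof is the counting argument of [7].

**Lemma 8.** *Every roundabout has $\mathrm{DIR}(2D)\le M$. The same bound holds for flows without storage on non-simple sequences.*

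*Proof.* Consider flow of commodity $i$ that starts at time $\theta>0$ and uses $p\ge d_i$ cycle arcs. It arrives before time $2D$, so $\theta<2d_i-p\le d_i$. It reaches the cycle at time $\theta+D-d_i<D$ and leaves it at time $\theta+D-d_i+p>D$. Since it never waits, it enters a cycle arc during $(D-1,D]$. The cycle arcs admit at most $M$ units in this interval. $\square$

With storage, flow can stand still in the middle of the horizon. We call the interval $[\theta,\theta+1)$, for an integer $\theta$, *slot* $\theta$. For a horizon $T$ define
$$Y(d):=\{\theta\in\mathbb Z:\ D-d\le\theta\le T-D+d-2\}.$$
Flow of a commodity of length $d$ can reach its entry in time for any slot in $Y(d)$. If it enters its last cycle arc in such a slot, it can reach its sink before time $T$. The sets $Y(d)$ are nested, and $|Y(d)|=\max\{0,\,2d+T-2D-1\}$.

**Lemma 9.** *Suppose that the commodities of a roundabout are partitioned into types $j$, where type $j$ has common length $d_j$. Let $\ell_j<M$ be a positive integer such that, for every $v\in\mathbb Z_M$, some commodity of type $j$ has the entry $v$ and the exit $v+\ell_j$. Let $\omega_j\in[0,1]$, and let $\chi_j:\mathbb Z\to[0,1]$ vanish outside $Y(d_j)$. If*
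$$\sum_\theta\chi_j(\theta)=\ell_j\ \text{ for all }j\qquad\text{and}\qquad\sum_j\omega_j\chi_j(\theta)\le1\ \text{ for all }\theta,$$
*then $\mathrm{OPT}(T)\ge M\sum_j\omega_j$.*

*Proof.* Assume first that $\chi_j$ takes only the values 0 and 1. Bring $\omega_j$ units of type $j$ to every cycle node. All of them advance by one arc in each slot with $\chi_j(\theta)=1$ and wait in the other slots. After $\ell_j$ steps they leave for their sinks. The rate on every cycle arc in slot $\theta$ is $\omega_j\chi_j(\theta)$, and the rate on each source or sink arc is at most $\omega_j$.

A general $\chi_j$ is a convex combination of such 0/1-vectors with sum $\ell_j$. Take the same combination of flows, and add up the types. $\square$

**Example 1.** Let $M=5$, $D=4$ and $T=7$. From every cycle node, send one unit over two arcs and one unit over four arcs, each as a separate commodity of that length. The short commodities move in slots 2 and 3. The long ones move in slots 0 and 1, pause, and finish in slots 4 and 5. This delivers 10 units. Without storage, at most 5 units arrive even by time 8.

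**Theorem 3.** *There are roundabouts and horizons $T$ with the following properties.*

*(a) For every $0<\varepsilon<1$ and $\rho<\Lambda(1+1/\varepsilon)$, there is one with $(1+\varepsilon)T\le2D$ and $\mathrm{OPT}(T)>\rho M$.*

*(b) For all integers $J\ge q\ge2$, there is one with $T=2D=2^{J+1}$, $M=2^{J+2}$, $k\le2^{q+2}J$, $m\le(2J+1)M$ and*
$$\mathrm{OPT}(T)\ge\frac{J-q+1}{1+2^{1-q}}\,M .$$

*(c) For every $k$ and $\rho<k$, there is one with $k$ commodities, $T=2D$ and $\mathrm{OPT}(T)>\rho M$.*

*Proof.* (a) For a large integer $h$ put
$$D:=\lfloor(1+1/\varepsilon)(h-\tfrac12)\rfloor,\qquad T:=2D+1-2h,\qquad M:=D+1 .$$
Then $(1+\varepsilon)T\le2D$, and $|Y(d)|=2(d-h)$ for $d\ge h$. Since $\varepsilon<1$ and $h$ is large, we have $D\ge2h$. Write $D=(1+\lambda)2^Jh$ with an integer $J\ge1$ and $0\le\lambda<1$.

We use types $j=1,\dots,J$ with $d_j=\ell_j=2^jh$, and a type $J+1$ with $d_{J+1}=\ell_{J+1}=D$. For each type $j$ and node $v$ there is one commodity, with the single entry $v$ and the single exit $v+\ell_j$.

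For $j\le J$, the sets $Z_j:=Y(2^jh)\setminus Y(2^{j-1}h)$ are disjoint and have size $2^jh$. Let $\chi_j$ be the indicator function of $Z_j$. Let $\chi_{J+1}$ be 1 on $Y(D)\setminus Y(2^Jh)$, be $1-\lambda$ on $Z_J$, and vanish elsewhere. Its sum is $2\lambda2^Jh+(1-\lambda)2^Jh=D$, as required.

Choose $\omega_J:=\lambda$ and $\omega_j:=1$ for all other types. Every slot then has load at most 1. Lemma 9 gives
$$\mathrm{OPT}(T)\ge(J+\lambda)M=\Lambda(D/h)\,M .$$
The claim follows because $D/h\to1+1/\varepsilon$ as $h\to\infty$.

(b) To keep $k$ small, we let one commodity serve many entries. There are types $j=q,\dots,J$ with $d_j=2^j$ and $\ell_j=2^j+2^{j-q}$. For type $j$, divide the residues modulo $2^{j+2}$ into $2^{q+2}$ blocks of $2^{j-q}$ consecutive residues. Each block defines one commodity. Its entries are the nodes with residue in the block, and its exits are these nodes shifted by $\ell_j$.

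The distance from an entry to an exit of the same commodity is congruent modulo $2^{j+2}$ to $\ell_j+e$ for some $|e|<2^{j-q}$. Since $2^j<\ell_j+e<2^{j+2}$, this distance is at least $d_j$. So we have a roundabout. Each type contributes $2^{q+2}$ commodities and $2M$ arcs.

The sets $Z_j:=Y(2^j)\setminus Y(2^{j-1})$ have size $2^j$ for $j\ge1$. Let $\chi_j$ be 1 on $Z_j$, be $2^{1-q}$ on $Z_{j-1}$, and vanish elsewhere. Its sum is $\ell_j$. Lemma 9 applies with $\omega_j:=1/(1+2^{1-q})$ for all $j$.

(c) For a large integer $R$, put $M:=R^k$, $d_i:=R^i-1$ for $0\le i\le k$, $D:=d_k$ and $T:=2D$. The entries of commodity $i\in\{1,\dots,k\}$ are the nodes congruent to $0$ modulo $R^i$, and its exits are those congruent to $-1$. The sets $Z_i:=Y(d_i)\setminus Y(d_{i-1})$ are disjoint, and $|Z_i|\ge2d_i-2d_{i-1}-1$.

Commodity $i$ moves on the cycle only in the slots of $Z_i$. In each of the first $d_i-2d_{i-1}$ of these slots, one new unit starts from each of its entries. Once started, a unit advances by one arc in every slot of $Z_i$ until it has crossed $d_i$ arcs, and then it leaves.

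There are enough slots for the last unit to finish. Units from the same entry follow one another, and different entries use disjoint parts of the cycle, so the capacities hold. Commodity $i$ delivers
$$\frac M{R^i}\,(d_i-2d_{i-1})\ge\Big(1-\frac2R\Big)M$$
units. Summing over $i$ proves the claim for large $R$. $\square$

In (b) we have $\log_2(km)\le J+O(q+\log J)$. Choosing $q=\lceil\log_2J\rceil$ gives a gap of $(1-o(1))\log_2(km)$. By Lemma 8, all three ratios in Theorems 1 and 2 are therefore best possible relative to $\mathrm{OPT}(T)$, the logarithmic one up to lower-order terms. This remains true if non-simple sequences are allowed.

### 4.2 Imitating Storage by Simple Paths

An instance of the *two disjoint paths problem* is a directed graph $H$ with four distinct nodes $\alpha_1,\beta_1,\alpha_2,\beta_2$. It is *solvable* if there are node-disjoint paths from $\alpha_1$ to $\beta_1$ and from $\alpha_2$ to $\beta_2$. Fortune, Hopcroft and Wyllie [5] prove that deciding solvability is NP-complete. Let $|H|$ be the number of nodes and arcs of $H$.

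Given a roundabout with $m$ arcs and horizon $T\ge2$, replace every cycle node $v$ by its own copy of $H$. Arcs that entered $v$ now enter $\alpha_1$, and arcs that left $v$ now leave $\beta_2$. The arcs of $H$ get transit time 0.

In each copy, add a *delay line* from $\beta_1$ to $\alpha_2$ whose inner nodes are new. It consists of stages $e=0,\dots,\lceil\log_2T\rceil-1$ in series. Stage $e$ has two parallel arcs with transit times 0 and $2^e$; these can be subdivided if parallel arcs are not wanted. All new arcs get capacity $mT$.

We write $\mathrm{DIR}_H$ for the values of direct flows in the resulting network. The symbol $\mathrm{OPT}$ still refers to the roundabout.

**Lemma 10.** *If the instance $H$ is solvable, then $\mathrm{DIR}_H(T)\ge\mathrm{OPT}(T)$. Otherwise $\mathrm{DIR}_H(2D)\le M$.*

*Proof.* If $H$ is solvable, the two disjoint paths and the delay line provide a simple $\alpha_1$-$\beta_2$-path for every transit time in $\{0,\dots,T-1\}$. Take any feasible superposition of trips in the roundabout. Replace each stay at a cycle node, including stays of length 0, by such a path of the same duration. Each trip becomes a simple path without intermediate waiting, and it uses the old arcs at the old times. The rate on a new arc is at most the total amount of all trips, which is at most $mT$. We obtain a direct flow in which every commodity has the same value as before.

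Now let $H$ be unsolvable. A source-sink path can enter a copy of $H$ only at $\alpha_1$ and leave it only at $\beta_2$. If it used the delay line, its parts before and after the line would be node-disjoint paths solving $H$. Hence it spends no time in any copy. Contracting the copies turns a direct flow into a direct flow of the same value and horizon in the roundabout, and Lemma 8 applies. $\square$

**Theorem 4.** *Given a directed network, a horizon $T$ and an integer $M$, it is strongly NP-hard to distinguish between*

*(a) $\mathrm{DIR}(T)>\rho M$ and $\mathrm{DIR}((1+\varepsilon)T)\le M$, for all fixed $0<\varepsilon<1$ and $1\le\rho<\Lambda(1+1/\varepsilon)$;*

*(b) $\mathrm{DIR}(T)>(1-\eta)\log_2(km)\,M$ and $\mathrm{DIR}(T)\le M$, for every fixed $0<\eta<1$, on instances with $km$ above any given constant;*

*(c) $\mathrm{DIR}(T)>\rho M$ and $\mathrm{DIR}(T)\le M$, for every fixed number $k\ge2$ of commodities and every fixed $1\le\rho<k$.*

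*In particular, unless P = NP, no polynomial-time algorithm achieves these ratios with the respective horizons.*

*Proof.* For (a) and (c), apply Lemma 10 to the corresponding roundabout of Theorem 3. Its size does not depend on $H$.

For (b), fix a large constant $q$ and use Theorem 3(b) with $J:=q\lceil\log_2|H|\rceil$. The resulting network has $m'=O(2^J(J+|H|))$ arcs, which is polynomial in $|H|$. As $|H|\to\infty$,
$$\log_2(km')\le(1+1/q+o(1))\,J .$$
The gap in Lemma 10 is at least $(1-o(1))J/(1+2^{1-q})$. It exceeds $(1-\eta)\log_2(km')$ once $q$ and $|H|$ are large enough, and we can enlarge $H$ by isolated nodes.

In all three reductions, every number is polynomially bounded in $|H|$. An algorithm with the stated ratio would return a value above $M$ exactly when $H$ is solvable. $\square$

## 5 Extensions

Lemma 1 keeps the paths of a timetable and scales all their amounts by the same factor. It therefore preserves more than the total value. Suppose that each commodity has several supply and demand nodes with prescribed amounts, that the arcs have non-negative costs per unit of flow, and that a budget $B$ is given.

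**Theorem 5.** *Let $\varepsilon,\eta\in(0,1]$ be rational and $\rho:=(1+\eta)\Lambda(1+1/\varepsilon)$. Suppose that some flow with storage meets all supplies and demands within horizon $T$ at cost at most $B$. Then one can compute a direct flow with horizon $(1+\varepsilon)T$ that meets a $1/\rho$-fraction of every supply and demand at cost at most $B/\rho$. The running time is polynomial in the input size, $1/\varepsilon$ and $1/\eta$.*

*For fixed $\varepsilon<1$, guaranteeing any constant fraction above $1/\Lambda(1+1/\varepsilon)$ is NP-hard. This holds even without costs, and even if a direct flow with horizon $T$ is promised to meet all demands.*

*Proof.* Give each commodity a super-source and a super-sink. Attach them to its supply and demand nodes by arcs of transit time 0, cost 0 and capacity $\sum_au_a$. In the LP from the proof of Theorem 1, prescribe the total flow on the copies of each new arc, and bound the total cost by $B$. This LP is feasible by Lemma 3 and the construction in Lemma 5(a).

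The construction in Lemma 5(b) preserves the value of each commodity and does not increase its total flow on any arc. It therefore preserves the amounts on the new arcs and does not increase the cost. Lemma 1 divides everything by a common factor of at most $\rho$. Scaling down further makes this factor exactly $\rho$.

For the hardness, use the roundabout of Theorem 3(a) and give each commodity of type $j$ the demand $\omega_j$. If $H$ is solvable, the proof of Lemma 10 yields a direct flow that meets all demands within horizon $T$. Otherwise at most $M$ of the $\Lambda(D/h)M$ demanded units can arrive by time $(1+\varepsilon)T$. Finally, $\Lambda(D/h)\to\Lambda(1+1/\varepsilon)$ as $h\to\infty$. $\square$

Since $\Lambda(1+1/\varepsilon)>1$ for every $\varepsilon<1$, the quickest direct flow that meets all demands cannot be approximated within any constant below 2 unless P = NP. This matches the algorithm of Fleischer and Skutella [3].

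**Conclusion.** In each of the three regimes studied here, the approximation threshold for simple paths equals the worst-case price of forbidding storage. Our reductions rely on the direction of the arcs, and we have not determined the thresholds for undirected networks. For the exact horizon, Theorem 2 also gives a logarithmic approximation in the model of [6], where cycles are allowed. Theorem 4 does not apply to that model, and we do not know the best ratio there.
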